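# Mean First Passage Time in a Comb of Periodic Attractors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noise-induced switching is studied between $N\ge2$ periodic attractors whose frequencies are equally spaced. The modes have equal gain and a cubic non-linearity, and their complex amplitudes are treated in the diffusion limit near the bifurcation. The barrier between any two attractors is found exactly. For a pure cubic non-linearity it is $1/(2N-1)$ of the depth of a well, compared with $1/3$ for non-resonant frequencies, and it is attained on $2^{N-2}$ tori of saddle points. For fixed $N$ and weak noise, sharp asymptotics of the mean first passage time are proved for every attractor. The prefactor is an explicit rational power of the noise, multiplied by a logarithm when a certain sum of two triangular numbers is triangular. Although all wells are equally deep, weak noise selects the centre of the comb.

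## 1. Introduction

The stability of an attractor against noise is commonly measured by the mean first passage time (MFPT). For gradient systems with non-degenerate critical points it is given by the Eyring–Kramers law [1, 2]. Priel, Kanter and Kessler [3], and later Priel [4], considered attractors that are periodic signals, each dominated by one Fourier component. The calculation in [4] uses two components, a restriction regarded there as costing no generality. For equal gains and the cubic expansion of $\tanh$, the barrier is $1/3$ of the depth of a well.

Two frequencies are special, however. Three components with a common period may satisfy $\omega_1+\omega_3=2\omega_2$, and the cubic term then couples their phases. This paper asks what becomes of the MFPT when $N$ frequencies form an equally spaced comb.

Several earlier ideas are relevant. A change of winding number through a zero of a complex field is the phase slip of Langer and Ambegaokar [5]; see [6] for a ring of oscillators. Legat, Yuan and Parrilo [7] showed that quartic potentials of the kind met below have no spurious local minima, which does not determine the barriers between the global ones. Degenerate versions of the Eyring–Kramers law appear in [8] and, for singular wells with a single non-degenerate saddle, in [9]. In such laws the saddles and the volume of the well are inputs. The volume is governed by a log canonical threshold [10], and the value found below has the same form as the minimal exponent of a cone over a smooth complete intersection [11].

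Here the lowest saddles and the volume exponents are determined for every $N$, and the MFPT is then obtained by the variational method of [1]. Equal gains and a cubic non-linearity are assumed throughout. The statements about the noise concern the diffusion limit of the amplitude map, with $N$ fixed and the noise tending to zero.

## 2. The Model

Put $n=N-1\ge1$ and consider the signal
$$\mathrm{Re}\,\big[e^{i\omega_0t}P(e^{i\Omega t})\big],\qquad P(z)=\sum_{j=0}^nA_jz^j,\qquad \omega_0>n\Omega>0 .$$
The envelope $P$ is identified with its vector of amplitudes in $\mathbb C^N$. Let $\langle\cdot\rangle$ be the mean over $|z|=1$, and let $\Pi$ be the projection on the powers $z^0,\dots,z^n$. The amplitude map is
$$P\mapsto(1+\tau)\,\Pi\big[P-(b-a)|P|^2P-(2a-b)\langle|P|^2\rangle P\big],\qquad 0<a<b. \tag{1}$$
The pure cubic case is $b=2a$. It results from passing the signal through $x-\frac{4a}{3}x^3$ and retaining the $N$ frequencies; for $\tanh$ one has $a=1/4$. When $N=2$, equation (1) reads $A_0\mapsto(1+\tau)A_0[1-a|A_0|^2-b|A_1|^2]$, which is the equal-gain map of [4].

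Set $\gamma=(b-a)/a$, so that $\gamma=1$ in the pure cubic case. On real trigonometric polynomials $f=\sum_{|j|\le n}f_jz^j$ introduce the Hilbert norm
$$\|f\|^2=f_0^2+\gamma\sum_{j\ne0}|f_j|^2 .$$
With $P$ measured in units of $\sqrt{\tau/a}$, a step of (1) is $-\frac\tau4\nabla U+O(\tau^2)$, where
$$U(P)=\|q-1\|^2,\qquad q=|P|^2\ \text{ on }|z|=1. \tag{2}$$
Gaussian noise of variance $a\epsilon$ is added to each real coordinate, which corresponds to variance $\epsilon$ in the rescaled variables of [4]. Taking $4/\tau$ steps as the unit of time, the limit $\tau\to0$ at fixed $\eta=2a\epsilon/\tau$ is
$$dP=-\nabla U(P)\,dt+\sqrt{2\eta}\,dW, \tag{3}$$
with $W$ a standard Brownian motion in $\mathbb R^{2N}$. Equation (3) is the model from now on.

The product of the first and last non-zero amplitudes determines the highest harmonic of $q$. Hence $U$ vanishes only on the circles
$$\mathcal A_k=\{e^{i\varphi}z^k\},\qquad k=0,\dots,n .$$
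These are the periodic attractors, and their depth is $U(0)=1$. The *barrier* between two of them is the infimum, over connecting paths, of the maximum of $U$.

For comparison, suppose that the differences between the frequencies were all distinct. Then $U=(q_0-1)^2+\gamma(q_0^2-\sum|A_j|^4)$. Every switching path has a point where the two largest moduli agree, and there $\sum|A_j|^4\le q_0^2/2$. This gives $U\ge\gamma/(\gamma+2)$, the two-mode value. Additional non-resonant modes therefore do not lower the barrier.

## 3. Escape through a phase slip

Let $\Sigma$ be the set of envelopes that vanish somewhere on the unit circle. Off $\Sigma$, the number of zeros of $P$ in the open unit disc is locally constant, and it equals $k$ on $\mathcal A_k$. Every switching path must therefore cross $\Sigma$.

Define
$$K=1+\frac1\gamma\sum_{0<|j|\le n}z^j,\qquad \Delta=\frac{\gamma}{\gamma+2n},\qquad q^*=1-\Delta K .$$
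The scalar product of $K$ with any $f$ is $f(1)$. In particular $\|K\|^2=1/\Delta$ and $q^*(1)=0$. Expanding the norm of $q-1=(q-q^*)-\Delta K$ gives
$$U(P)=\Delta+\big\||P|^2-q^*\big\|^2-2\Delta|P(1)|^2. \tag{4}$$
The potential is invariant under the isometries
$$P(z)\mapsto e^{i\varphi}P(e^{i\psi}z). \tag{5}$$
Thus $U\ge\Delta$ on $\Sigma$, with equality exactly when $|P|^2$ is a rotation of $q^*$. The Fejér–Riesz theorem shows that equality is attained, because
$$q^*(e^{i\theta})=\frac{2}{\gamma+2n}\sum_{j=1}^n(1-\cos j\theta)\ge0 .$$

To list the minimizers, the zeros of $q^*$ are needed. The only one on the circle is a double zero at $1$, and all the others are simple. Indeed, with $z=e^{2i\phi}$, $\phi$ complex, and $M=2n+1$, the function $q^*$ is proportional to $M-\sin M\phi/\sin\phi$. A multiple zero with $\sin\phi\ne0$ would satisfy
$$\sin M\phi=M\sin\phi,\qquad \cos M\phi=\cos\phi .$$
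Adding the squares gives $(M^2-1)\sin^2\phi=0$, a contradiction.

The remaining zeros thus form $n-1$ distinct mirror pairs $\zeta_i,1/\bar\zeta_i$, with $0<|\zeta_i|<1$. A solution of $|P|^2=q^*$ has a simple zero at $1$ and one zero from each pair. Up to a phase it is
$$P_S=\mathrm{const}\cdot(z-1)\prod_{i\in S}(z-\zeta_i)\prod_{i\notin S}(1-\bar\zeta_iz),\qquad S\subset\{1,\dots,n-1\}. \tag{6}$$
The action (5) is free on these polynomials and produces $2^{n-1}$ disjoint two-dimensional tori $\mathcal T_S$.

By (4), $P_S$ is a critical point, and
$$U(P_S+\xi)=\Delta+\|2\,\mathrm{Re}\,\bar P_S\xi\|^2-2\Delta|\xi(1)|^2+O(|\xi|^3). \tag{7}$$
Consider first the subspace $\xi(1)=0$, of real dimension $2n$, where the quadratic form is non-negative. If it vanishes, $\xi/P_S$ is imaginary on the circle, so its poles are mirror symmetric. It has no pole at $1$ or $\infty$, and $P_S$ has no mirror pair of zeros off the circle. Hence $\xi/P_S$ is an imaginary constant, and the Hessian has at least $2n-1$ positive eigenvalues.

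The two directions tangent to $\mathcal T_S$ lie in the kernel of the Hessian. Finally, take
$$\xi_0=P_S\,\frac{z+1}{z-1}.$$
Then $\mathrm{Re}\,\bar P_S\xi_0=0$ on the circle and $\xi_0(1)\ne0$, so the form is negative on $\xi_0$. This accounts for all $2n+2$ eigenvalues, which will be written
$$-\mu_0,\ 0,\ 0,\ \mu_1,\dots,\mu_{2n-1},\qquad \mu_i=\mu_i(S)>0. \tag{8}$$

It remains to see what the saddles connect. The set $\{U<\Delta\}$ misses $\Sigma$, so it splits into open sets $\mathcal W_0,\dots,\mathcal W_n$ according to the number of zeros in the disc. Put $l=n-k$. Every $P\in\mathcal W_k$ has a unique representation
$$P=\alpha\,F\,G^*,\qquad G^*(z)=z^l\,\overline{G(1/\bar z)}, \tag{9}$$
where $F,G$ are monic of degrees $k,l$ and have all their zeros in the open disc. On the circle, $q=|\alpha|^2|FG|^2$.

The functions $q_s=(1-s)q+s$, $0\le s\le1$, are strictly positive. By the Fejér–Riesz theorem, $q_s=\alpha_s^2|R_s|^2$, where $\alpha_s>0$ and $R_s$ is the monic polynomial formed from the $n$ zeros of $z^nq_s$ in the disc. These zeros can be labelled continuously in $s$. Keeping each in the factor $F$ or $G$ in which it started lifts $q_s$ to a path from $P$ to $\mathcal A_k$, along which the potential is $(1-s)^2U(P)$. So $\mathcal W_k$ is connected.

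In $P_S+s\xi_0$ the zero at $1$ has moved to $(1-s)/(1+s)$, and the other zeros are unchanged. By (7), for small $s$ this polynomial lies in $\mathcal W_{|S|+1}$ if $s>0$ and in $\mathcal W_{|S|}$ if $s<0$. The following has been proved.

**Result 1.** *For the potential (2), with any $N\ge2$ and $\gamma>0$, the barrier between any two attractors is*
$$\Delta=\frac{\gamma}{\gamma+2N-2}. \tag{10}$$
*The components of $\{U<\Delta\}$ are the $N$ wells $\mathcal W_k$. Their closures meet only on the $2^{N-2}$ saddle tori $\mathcal T_S$, of which exactly $\binom{N-2}{k}$ join $\mathcal W_k$ to $\mathcal W_{k+1}$.*

### 3.1 The invariant density

The invariant density of (3) is proportional to $e^{-U/\eta}$, so the weight of a well is
$$Z_k=\int_{\mathcal W_k}e^{-U/\eta}\,dP .$$
A Gaussian approximation is valid only at the ends of the comb. Elsewhere, two side bands placed symmetrically about $k$ can modulate the phase of $P$ without changing $|P|$ to first order.

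Let $x\in\mathbb C^n$ list the non-leading coefficients of $F$ and $G$, and write
$$FG=z^n+e_1(x)z^{n-1}+\dots+e_n(x).$$
By (9), $(\alpha,x)$ are coordinates near $\mathcal A_k$, with volume factor $1$ on $\mathcal A_k$. One has $q_0=|\alpha|^2(1+|e|^2)$ and $q_{-j}=|\alpha|^2e_j+O(|e|^2)$. Therefore, as $P$ approaches $\mathcal A_k$,
$$U=(1+o(1))\big[(|\alpha|^2-1)^2+2\gamma|e|^2\big]. \tag{11}$$
The variable $\alpha$ contributes a factor asymptotic to $\pi^{3/2}\eta^{1/2}$. The remaining integral is
$$I(\delta)=\int_{\mathbb C^n}e^{-|e(x)|^2/\delta}\,dx,\qquad \delta=\frac{\eta}{2\gamma}.$$
For $k=0$ and $k=n$ it equals $(\pi\delta)^n$, and we set $\kappa_0=\kappa_n=\pi^n$. Assume now that $0<k<n$.

Multiplying all zeros of $F$ and $G$ by $r>0$ multiplies $e_j$ by $r^j$ and the volume $dx$ by $r^{2w}$, where
$$w=d_k+d_{n-k}=d_n-k(n-k),\qquad d_j=\frac{j(j+1)}2. \tag{12}$$
In polar coordinates for this dilation,
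$$I=\int_0^\infty r^{2w-1}J\,dr,\qquad J=\int_{\mathbb S}\exp\Big(-\sum_js_j|e_j|^2\Big)\,d\omega,\qquad s_j=\frac{r^{2j}}\delta. \tag{13}$$
Here $\mathbb S$ is the unit sphere of $\mathbb C^n$ and $d\omega$ is a smooth positive density. Since $e(x)=0$ only at $x=0$, the range $r>1$ is exponentially small. In the range $r\le1$ one has $s_1\ge\dots\ge s_n$.

The evaluation rests on the following fact. *For $1\le p<n$, the map $(e_1,\dots,e_p):\mathbb S\to\mathbb C^p$ is a submersion at every point of its zero set $\mathbb S_p$, and $\mathbb S_p$ is not empty.*

To see this, note that the derivative of $(F,G)\mapsto FG$ is the Sylvester map $(\dot F,\dot G)\mapsto\dot FG+F\dot G$. Its image consists of the multiples of $H=\gcd(F,G)$ of degree less than $n$. Now $H$ divides both $FG$ and $(FG)'$, hence also
$$nFG-z(FG)'=\sum_jj\,e_jz^{n-j}.$$
On $\mathbb S_p$ this polynomial is non-zero and has degree less than $n-p$. The image therefore contains polynomials of each degree $n-p,\dots,n-1$, which proves the submersion property in $\mathbb C^n$. The dilation direction lies in the kernel and is transverse to $\mathbb S$, so the property holds on $\mathbb S$ too. A rescaled factorization of $z^n-1$ gives a point of $\mathbb S_p$.

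Every point of $\mathbb S$ has an index $0\le i<n$ with $e_1=\dots=e_i=0\ne e_{i+1}$. In a small neighbourhood, $e_1,\dots,e_i$ may be used as part of a coordinate system, and $|e_{i+1}|^2\ge c>0$. That neighbourhood contributes to $J$ at most
$$C\,e^{-cs_{i+1}}\prod_{j\le i}\min(1,1/s_j).$$
After multiplication by $s_1\cdots s_p$, this is at most $C$ if $p\le i$, and at most $Cs_{i+1}^{p-i}e^{-cs_{i+1}}$ if $p>i$. A finite partition of unity gives
$$s_1\cdots s_p\,J\le C\qquad(1\le p\le n,\ r\le1). \tag{14}$$

Next fix $p<n$, and let $s_p\to\infty$, $s_{p+1}\to s<\infty$ and $s_j\to0$ for $j>p+1$. The neighbourhoods with $i<p$ drop out by the last bound. In the others, Gaussian integration over $e_1,\dots,e_p$ gives
$$s_1\cdots s_p\,J\to J_p(s):=\pi^p\int_{\mathbb S_p}e^{-s|e_{p+1}|^2}\frac{d\omega}{d^2e_1\cdots d^2e_p}>0. \tag{15}$$

Let $m$ be the integer with $d_{m-1}<w\le d_m$. Since $2\le w<d_n$, one has $2\le m\le n$. There are two cases.

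*The case $w<d_m$.* Substitute $r=\delta^{1/(2m)}u$. Then $s_m=u^{2m}$ and $s_1\cdots s_{m-1}=u^{2d_{m-1}}\delta^{-d_{m-1}/m}$, so
$$\delta^{-(w+d_{m-1})/m}I=\int u^{2(w-d_{m-1})-1}\,(s_1\cdots s_{m-1}J)\,du .$$
By (14) with $p=m-1$ and $p=m$, the bracket is at most $C\min(1,u^{-2m})$ for $r\le1$. Since $0<w-d_{m-1}<m$, dominated convergence and (15) give $I\sim\kappa_k\,\delta^{(w+d_{m-1})/m}$, with
$$\kappa_k=\int_0^\infty u^{2(w-d_{m-1})-1}J_{m-1}(u^{2m})\,du\in(0,\infty). \tag{16}$$

*The case $w=d_m$.* Now $m<n$, and (13) becomes
$$I=\delta^m\int(s_1\cdots s_mJ)\,\frac{dr}r .$$
By (14), the bracket is at most $C\min(s_m,1,1/s_{m+1})$ for $r\le 1$. The ranges $s_m<1$ and $s_{m+1}>1$ thus contribute $O(\delta^m)$. Between them, write $r=\delta^{v/2}$ with $\frac1{m+1}<v<\frac1m$. For each such $v$ the bracket tends to $J_m(0)$. Bounded convergence gives $I\sim\kappa_k\,\delta^m\ln(1/\delta)$, with
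$$\kappa_k=\frac{J_m(0)}{2m(m+1)}. \tag{17}$$

Up to exponentially small terms, $Z_k$ and $I$ come from arbitrarily small neighbourhoods of $\mathcal A_k$ and of $x=0$. There the volume factor and the factor $1+o(1)$ in (11) are as close to $1$ as desired. Since $I$ varies regularly in $\delta$, they do not affect the leading term.

**Result 2.** *Fix $N\ge2$, $\gamma>0$ and $0\le k\le n$. Let $w=d_k+d_{n-k}$, choose $m$ with $d_{m-1}<w\le d_m$, and put*
$$\lambda_k=\frac wm+\frac{m-1}2,\qquad \nu_k=\begin{cases}1&\text{if }w=d_m\text{ and }0<k<n,\\0&\text{otherwise.}\end{cases} \tag{18}$$
*Then, as $\eta\to0$,*
$$Z_k\sim\pi^{3/2}\kappa_k\,(2\gamma)^{-\lambda_k}\,\eta^{\lambda_k+1/2}\,\big(\ln\tfrac1\eta\big)^{\nu_k}. \tag{19}$$

The exponent $\lambda_k$ is the piecewise linear function of $w$ that takes the value $m$ at $w=d_m$. It is strictly increasing, and by (12) $w$ is smallest at the centre of the comb. The invariant measure therefore concentrates on the middle attractor when $N$ is odd. When $N$ is even it is shared equally between the two middle ones, by the symmetry $P\mapsto z^nP(1/z)$.

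### 3.2 The MFPT

Let $\mathcal B_j\subset\mathcal W_j$ be a closed tube of small fixed radius around $\mathcal A_j$, and put $\mathcal B=\bigcup_{j\ne k}\mathcal B_j$. Let $T(P)$ be the mean time for (3) to reach $\mathcal B$ from $P$. It is finite, since the drift is confining: $P\cdot\nabla U\ge4q_0^2-4q_0$. The MFPT from the $k$th attractor is $T_k=T(z^k)$.

Two standard facts are used [1; 2, chapter 7]. Let $X,Y$ be disjoint compact sets with smooth boundary, and let $h(P)$ be the probability of reaching $X$ before $Y$. First, $h$ minimizes
$$\mathcal E(h)=\eta\int|\nabla h|^2e^{-U/\eta}\,dP$$
among functions equal to $1$ on $X$ and $0$ on $Y$. Second, there is an initial distribution on $\partial X$ for which the mean time to reach $Y$ equals
$$\frac1{\mathcal E(h)}\int h\,e^{-U/\eta}\,dP. \tag{20}$$

With the eigenvalues (8), define
$$\sigma_j=\sum_{|S|=j}\mathrm{area}(\mathcal T_S)\sqrt{\frac{\mu_0}{\mu_1\cdots\mu_{2n-1}}},\qquad \sigma_{-1}=\sigma_n=0, \tag{21}$$
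and, for $f\in[0,1]^N$,
$$\mathcal D(f)=\sum_{j=0}^{n-1}\sigma_j(f_{j+1}-f_j)^2,\qquad \mathcal N=(2\pi)^{n-1}\eta^ne^{-\Delta/\eta}.$$
The next two estimates reduce $\mathcal E$ to $\mathcal N\mathcal D$.

Apply the Morse lemma in the normal space to $\mathcal T_S$ at $P_S$, and transport the result by (5). This gives normal coordinates $(u,v)\in\mathbb R\times\mathbb R^{2n-1}$ along the torus in which
$$U=\Delta-\tfrac12\mu_0u^2+\tfrac12\sum_{i\ge1}\mu_iv_i^2 .$$
Surround each torus by the box $|u|\le\rho$, $\sum\mu_iv_i^2\le2\mu_0\rho^2$, with $\rho$ small. In the box the metric is the product metric up to a factor $1+O(\rho)$. The part of the box where $U<\Delta$ has two components, and by section 3 these lie in $\mathcal W_{|S|}$ and $\mathcal W_{|S|+1}$.

*Upper estimate.* Given $f$, let $\chi=f_j$ on the envelopes outside $\Sigma$ that have $j$ zeros in the disc. Since $U$ is proper, there is $\beta>0$ such that $U\ge\Delta+3\beta$ on the lateral sides of the boxes and on the part of $\Sigma$ outside the open boxes. The part of an end face $u=\pm\rho$ where $U<\Delta+3\beta$ is connected and misses $\Sigma$, so $\chi$ is constant on it.

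Inside each box, replace $\chi$ by the function of $u$ that joins these two constants and has derivative proportional to $e^{-\mu_0u^2/2\eta}$. The result is locally Lipschitz on $\{U<\Delta+3\beta\}$. Multiply it by a smooth function of $U$ equal to $1$ below $\Delta+\beta$ and to $0$ above $\Delta+2\beta$. The cut-off costs $o(\mathcal N)$, and a box with $|S|=j$ contributes
$$(1+O(\rho)+o(1))\,(f_{j+1}-f_j)^2\,\eta\,e^{-\Delta/\eta}\,\mathrm{area}(\mathcal T_S)\sqrt{\frac{\mu_0}{2\pi\eta}}\,\prod_{i\ge1}\sqrt{\frac{2\pi\eta}{\mu_i}} .$$
Letting $\eta\to0$ and then $\rho\to0$ yields
$$\inf\{\mathcal E(h):\ h=f_j\text{ on }\mathcal B_j\text{ for all }j\}\le(\mathcal D(f)+o(1))\,\mathcal N. \tag{22}$$

*Lower estimate.* Let $h$ depend on $\eta$, with $0\le h\le1$ and $\mathcal E(h)=O(\mathcal N)$. Let $f_j$ be its Lebesgue mean over $\mathcal B_j$. Because $\mathcal W_j$ is connected, any compact subset of it lies in a smooth connected domain $\mathcal O\supset\mathcal B_j$ whose closure is in $\mathcal W_j$. There $U\le\Delta-c$ for some $c>0$, and so $\int_{\mathcal O}|\nabla h|^2=O(e^{-c/\eta})$. The Poincaré inequality gives
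$$\|h-f_j\|_{H^1(\mathcal O)}=O(e^{-c/2\eta}). \tag{23}$$

Restrict each box to $\sum\mu_iv_i^2\le\mu_0\rho^2/2$. Its end faces are then compact subsets of the two wells. By (23) and the trace theorem, $h$ differs on them from $f_{|S|}$ and $f_{|S|+1}$ by exponentially small amounts in $L^2$. On each line in the $u$ direction, the Cauchy–Schwarz inequality gives
$$\int_{-\rho}^{\rho}|\partial_uh|^2e^{\mu_0u^2/2\eta}\,du\ge\sqrt{\frac{\mu_0}{2\pi\eta}}\;\big(h|_{u=\rho}-h|_{u=-\rho}\big)^2 .$$
Integrate over $v$ and over the torus, sum over the boxes, and take the same limits as before. This yields
$$\mathcal E(h)\ge(\mathcal D(f)-o(1))\,\mathcal N. \tag{24}$$

Now let $X$ be the ball of radius $\eta$ around $z^k$, let $Y=\mathcal B$, and let $h$ be the probability of reaching $X$ first. By (22),
$$\mathcal E(h)\le(\sigma_{k-1}+\sigma_k+o(1))\,\mathcal N,$$
so (23) applies. Here $f_j=0$ for $j\ne k$. Since $h=1$ on $X$, whose volume is a power of $\eta$, equation (23) forces $f_k\to1$. Hence (24) shows that $\mathcal E(h)\sim(\sigma_{k-1}+\sigma_k)\mathcal N$.

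The region $U>\Delta/2$ has exponentially small weight. Applying (23) on the compact sets $\mathcal W_j\cap\{U\le\Delta/2\}$, and using (19), one finds $\int he^{-U/\eta}\sim Z_k$. Both factors in (20) are now known.

To pass from $\partial X$ to the point $z^k$, put $P=z^k+\sqrt\eta\,y$. Then
$$\nabla_y^2T-\eta^{-1/2}\nabla U\cdot\nabla_yT=-1 .$$
The coefficients and their derivatives are bounded on $|y|\le2$ uniformly in $\eta$, because $\nabla U(z^k)=0$. The Harnack inequality and the interior gradient estimate [12] give $|\nabla_yT|\le C(T_k+1)$ on $|y|\le1$. Thus $|T-T_k|\le C\sqrt\eta\,(T_k+1)$ on $X$, and $T_k$ is asymptotic to (20).

The destination is found in the same way. For $k<n$, let $h$ be the probability that $\mathcal B$ is first entered in $\mathcal B_{k+1}$. This $h$ minimizes $\mathcal E$ with no condition in the $k$th well. By (22) and (24), its mean $f_k$ minimizes $\mathcal D$ up to $o(1)$, given $f_{k+1}=1$ and the other $f_j=0$. Hence $f_k\to\sigma_k/(\sigma_{k-1}+\sigma_k)$. The gradient estimate shows that $h$ varies by $O(\sqrt\eta)$ on the ball $X$, so (23) gives $h(z^k)-f_k\to0$. The same argument applies to $\mathcal B_{k-1}$.

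Inserting (19) in (20) gives the main result.

**Result 3.** *For the diffusion (3), with $N\ge2$, $\gamma>0$ and $0\le k\le n=N-1$ fixed, as $\eta\to0$,*
$$T_k\sim\frac{\pi^{3/2}\kappa_k}{(2\pi)^{n-1}(2\gamma)^{\lambda_k}(\sigma_{k-1}+\sigma_k)}\;\eta^{\lambda_k-n+1/2}\,\big(\ln\tfrac1\eta\big)^{\nu_k}\,e^{\Delta/\eta}, \tag{25}$$
*where $\Delta$ is given by (10) and $\lambda_k,\nu_k$ by (18). The next attractor reached is $k+1$ or $k-1$, with limiting probabilities $\sigma_k/(\sigma_{k-1}+\sigma_k)$ and $\sigma_{k-1}/(\sigma_{k-1}+\sigma_k)$ respectively.*

### 3.3 Explicit cases

In the units of [4], the exponent $\Delta/\eta$ is $2\tau\Delta\mathcal U/\epsilon$, with
$$\Delta\mathcal U=\frac{b-a}{4a\,[\,b+(2N-3)a\,]} .$$
For $N=2$ this is the equal-gain value found there. In that case $\mu_0=8\Delta$, $\mu_1=8$, and the torus has area $4\pi^2\Delta/\gamma$, so
$$T_0\sim\frac{\sqrt{\pi\eta}}{8\Delta^{3/2}}\,e^{\Delta/\eta}.$$
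The factor $\sqrt\eta$ reflects the extra free phase at the saddle, and does not arise for real amplitudes.

For $N=3$ and $\gamma=1$, the saddle between the first two attractors is
$$P=\frac{-\Phi+z+\Phi^{-1}z^2}{\sqrt5},\qquad\Phi=\frac{1+\sqrt5}2 .$$
Each of the five coefficients of $|P|^2-1$ equals $-1/5$, so $U=1/5$. The third mode is silent before and after the switch, yet it lowers the barrier from $1/3$ to $1/5$.

Table 1 lists the first values of (25). The first logarithm appears at $N=5$, where $d_2+d_2=d_3$.

| $N$ | $\Delta$ | $k=0$ | $k=1$ | $k=2$ | $k=3$ |
|---|---|---|---|---|---|
| 2 | $1/3$ | $\eta^{1/2}$ | | | |
| 3 | $1/5$ | $\eta^{1/2}$ | $1$ | | |
| 4 | $1/7$ | $\eta^{1/2}$ | $\eta^{-1/6}$ | | |
| 5 | $1/9$ | $\eta^{1/2}$ | $\eta^{-1/4}$ | $\eta^{-1/2}\ln(1/\eta)$ | |
| 6 | $1/11$ | $\eta^{1/2}$ | $\eta^{-3/10}$ | $\eta^{-3/4}$ | |
| 7 | $1/13$ | $\eta^{1/2}$ | $\eta^{-1/3}$ | $\eta^{-9/10}$ | $\eta^{-11/10}$ |

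*Table 1. The barrier for $\gamma=1$, and the order of $T_ke^{-\Delta/\eta}$. The remaining entries follow from $T_k=T_{n-k}$.*

## 4. Discussion

The weak-noise MFPT has been obtained for every attractor of an equal-gain comb with a cubic non-linearity. A two-mode calculation gives the correct barrier for non-resonant frequencies. In a comb with $\gamma=1$ it overestimates the barrier by the factor $(2N-1)/3$, because the other modes help to confine the dip in the envelope to a fraction of order $1/N$ of the period.

The dependence of the prefactor on the noise reflects the singular shape of the wells, which a single escape path does not detect. By (18), $\lambda_k=\sqrt{k^2+(n-k)^2}+O(1)$. The power of $\eta$ in (25) is thus $1/2$ at the ends of the comb and $-(1-1/\sqrt2)N+O(1)$ at its centre.

Three questions are not settled here. Unequal gains destroy the representation (2) of the potential as a function of $|P|^2$ alone. The estimates are not uniform in $N$, and the regime $N\eta\approx1$, where the barrier is comparable with the noise, needs a different analysis. Finally, the limit $\tau\to0$ was taken first, so the corrections for the map at fixed $\tau$ have not been computed.
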